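# The Hybrid Projection Method Characterizes Superreflexive Banach Spaces up to Renorming

Claude

*Autonomous unpublished manuscript*

The standard convergence theorems for the hybrid projection method in Banach spaces assume uniform convexity. We prove that this assumption is necessary up to an equivalent norm. In every smooth, strictly convex and reflexive Banach space that is not superreflexive, we construct a maximal monotone operator with exactly one zero such that the hybrid sequence, formed with metric resolvents and a constant parameter, does not have this zero even as a weak cluster point. The same holds for any prescribed rule that stores earlier half-spaces but eventually discards each of them. We deduce that a Banach space is superreflexive if and only if the hybrid method for the split common fixed point problem with generalized demimetric mappings always converges in some equivalent smooth, strictly convex and reflexive norm.

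*Keywords:* Hybrid method, superreflexive space, split common fixed point problem, metric resolvent, generalized demimetric mapping.

*2020 Mathematics Subject Classification:* 47J25, 47H05, 46B20, 46B03.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and let $\theta\ne0$. Following [12], a mapping $U\colon E\to E$ with nonempty fixed point set $F(U)$ is *$\theta$-generalized demimetric* if
$$\theta\langle x-q,J(x-Ux)\rangle\ge\|x-Ux\|^2,\qquad\forall x\in E,\ q\in F(U).$$
Metric projections, and metric resolvents of maximal monotone operators with a zero, are examples with $\theta=1$. A sequence $\{U_n\}$ with a common fixed point satisfies *condition* (I) [1] if $\bigcap_nF(U_n)$ contains all weak cluster points of each bounded sequence $\{z_n\}$ with $z_n-U_nz_n\to0$.

For 1-generalized demimetric mappings $U_n$, a point $x_0\in E$ and integers $0\le\sigma(n)\le n$, consider the iteration
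$$\begin{cases}y_n=U_nx_n,\\ H_n=\{z\in E:\langle y_n-z,J(x_n-y_n)\rangle\ge0\},\\ Q_n=\{z\in E:\langle x_n-z,J(x_0-x_n)\rangle\ge0\},\\ x_{n+1}=P_{K_n}x_0,\quad K_n=\bigcap_{j=\sigma(n)}^n(H_j\cap Q_j),\end{cases}\tag{1}$$
where $P$ denotes the metric projection. The choice $\sigma(n)=n$ is the *hybrid method* [9, 16, 20], which uses two half-spaces at each step. The choice $\sigma(n)=0$ is the *shrinking projection method* [21], which keeps all of them. The basic result on the hybrid method outside Hilbert space is due to Ohsawa and Takahashi.

**Theorem 1.1.** ([17]) *Let $E$ be uniformly convex and smooth, and let $B$ be a maximal monotone operator on $E$ with $B^{-1}0\neq\emptyset$. Let $U_n$ be its metric resolvent with parameter $r_n>0$, where $\liminf r_n>0$. Then the sequence (1) with $\sigma(n)=n$ converges strongly to $P_{B^{-1}0}x_0$.*

Takahashi, Wen and Yao extended this to the split common fixed point problem.

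**Theorem 1.2.** ([22, Theorem 3.3]) *Let $E,V$ be uniformly convex and smooth, and let $A\colon E\to V$ be bounded, linear and nonzero. Let $S_n\colon E\to E$ be $\theta_n$-generalized demimetric and $T_n\colon V\to V$ be $\tau_n$-generalized demimetric. Assume that both sequences satisfy condition* (I) *and that $\mathbf G=\bigcap_nF(S_n)\cap A^{-1}\bigcap_nF(T_n)\ne\emptyset$. With $Q_n$ as in (1), put*
$$\begin{cases}z_n=x_n-r_nh_nJ^{-1}A^*J_V(Ax_n-T_nAx_n),\\ y_n=(1-k_n)z_n+k_nS_nz_n,\\ C_n=\{z:\langle z_n-z,J(x_n-z_n)\rangle\ge0\},\\ D_n=\{z:\theta_nk_n\langle z_n-z,J(z_n-y_n)\rangle\ge\|z_n-y_n\|^2\},\\ x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_0.\end{cases}$$
*Suppose that $|h_n|,|k_n|,r_n$ have positive lower bounds, that $\{\theta_nk_n\}$ is positive and bounded, and that $0<r_n\tau_nh_n\|A\|^2\le1$. Then $x_n\to P_{\mathbf G}x_0$.*

In these theorems the uniform convexity of $E$ gives $x_{n+1}-x_n\to0$. The Bregman version of Combettes and Nguyen is formulated in reflexive spaces, but its strong convergence statement assumes a substitute for this property [5, Condition 3.1]. In contrast, Kimura and Takahashi [13] showed that the shrinking projection method can be treated with the Kadec–Klee property in place of uniform convexity. Every reflexive space has an equivalent smooth and strictly convex norm with that property [6]. One may therefore ask which Banach spaces support the hybrid method.

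In this paper, we answer this question up to isomorphism: they are exactly the superreflexive spaces. Theorem 3.3 shows that (1) fails in *every* smooth, strictly convex and reflexive space that is not superreflexive, provided $\sigma(n)\to\infty$, however slowly. The failure occurs for a single metric resolvent, for the minimization of a Lipschitz convex function with growing resolvent parameters, and for projections onto a decreasing sequence of convex sets. In Section 4, we apply this to obtain converses, up to renorming, of Theorems 1.1 and 1.2 and of the theorem of Matsushita and Takahashi [14].

The difficulty is that a nonsuperreflexive space supplies only finite configurations, whereas a divergent orbit is infinite and must satisfy exact projection identities in an arbitrary norm. We start from the triangular systems of James [11]. Our use of alternating signs is inspired by [10], and stabilizing a norm by a Ramsey argument goes back to Brunel and Sucheston [4]. The new step joins infinitely many such configurations with a summable total error.

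## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, and we use both $f(x)$ and $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$.

If $E$ is smooth, strictly convex and reflexive, then $J$ is a strictly monotone bijection. For a nonempty closed convex set $C$, a point $y\in C$ equals $P_Cx$ exactly when $\langle y-z,J(x-y)\rangle\ge0$ for all $z\in C$.

For a maximal monotone $B\colon E\to2^{E^*}$ and $r>0$, the inclusion $0\in J(y-x)+rBy$ has a unique solution $y=J_rx$; see [19]. This defines the *metric resolvent*, and $F(J_r)=B^{-1}0$. If $B^{-1}0\ne\emptyset$ and $\inf r_n>0$, then $\{J_{r_n}\}$ satisfies condition (I), since the graph of $B$ is sequentially closed for the weak topology of $E$ and the norm topology of $E^*$.

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive. This holds if and only if it has an equivalent norm that is both uniformly convex and uniformly smooth [6, 8].

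The norm of a nonzero reflexive space is Fréchet differentiable at some unit vector. Together with Šmulian's criterion, this gives our first lemma; see [6].

**Lemma 2.1.** *Let $E\neq\{0\}$ be smooth and reflexive. There is a unit vector $e$ such that, for each $\eta>0$, some $\mu\in[3/4,1)$ has the following property: if $\|f\|\le1$ and $f(e)\ge\mu$, then $\|f-Je\|\le\eta$.*

The next lemma is a form of the Bishop–Phelps–Bollobás theorem [3].

**Lemma 2.2.** *Let $E$ be smooth and reflexive. Suppose that $\|w\|=1$, $\|f\|\le1$ and $f(w)\ge1-\delta$, where $0<\delta<1$. Then there is a unit vector $v$ with $\|v-w\|\le2\sqrt\delta$ and $\|Jv-f\|\le2\sqrt\delta$.*

**Proof.** Let $x$ minimize $\frac12\|x\|^2+\frac12\|x-w\|^2-f(x)$. Then $f-Jx=J(x-w)$, so
$$\|f-Jx\|^2=\|x-w\|^2=\langle x-w,f-Jx\rangle\le2\|x\|-\|x\|^2-f(w)\le\delta.$$
Thus $|\|x\|-1|\le\sqrt\delta$, and we take $v=x/\|x\|$. □

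**Lemma 2.3.** *Suppose that $E$ is not superreflexive. Let $X\subset E$ and $Y\subset E^*$ be finite sets, and let $d\in\mathbb N$. There are vectors $s_1,\dots,s_d$ annihilated by $Y$ and functionals $s_1^*,\dots,s_d^*$ vanishing on $X$ such that*
$$\|s_j\|\le2,\qquad\|s_i^*\|\le3,\qquad s_i^*(s_j)=\begin{cases}1,&i\le j,\\0,&i>j.\end{cases}$$

**Proof.** Choose a finite set $\Phi$ of unit functionals with $\max_{f\in\Phi}|f(x)|\ge\|x\|/2$ on $\operatorname{span}X$. Let $Z$ be the common kernel of $\Phi\cup Y$. It has finite codimension, so it is not superreflexive.

By James's theorem [11] (see also [2]), the unit balls of $Z$ and $Z^*$ contain $z_1,\dots,z_d$ and $z_1^*,\dots,z_d^*$ such that $z_i^*(z_j)$ is $1/2$ for $i\le j$ and $0$ otherwise. Put $s_j=2z_j$. For $x\in\operatorname{span}X$ and $z\in Z$ we have $\|x\|\le2\|x+z\|$, and hence $\|z\|\le3\|x+z\|$. Let $s_i^*$ be a Hahn–Banach extension of $x+z\mapsto z_i^*(z)$. □

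A *block* is a nonempty finite subset of $\mathbb N$. For blocks, $I<I'$ means $\max I<\min I'$. Given $\ell\in\mathbb N$, a *frame* is a tuple of blocks $I_0<\dots<I_\ell$. It is a frame *over* $B_1<\dots<B_q$ if each $I_j$ is a union of some of the $B_i$.

The following is the finite form of the Milliken–Taylor theorem [15, 23], applied after dividing $[0,L]$ into short intervals.

**Lemma 2.4.** *Fix $\ell\in\mathbb N$ and $L>0$. For $q,\chi\in\mathbb N$ and $\xi>0$, there is $\nu=\nu(q,\chi,\xi)\ge q$ with the following property. Given blocks $A_1<\dots<A_\nu$ and at most $\chi$ functions from the frames over them into $[0,L]$, there are blocks $B_1<\dots<B_q$, each a union of some $A_i$, such that each function has oscillation at most $\xi$ on the frames over $B_1,\dots,B_q$.*

## 3. Main results

In this section, we first construct an infinite system of almost norming pairs for a sublinear function. We use triangular systems on infinitely many independent levels, and transfer weight from level $k$ to level $k+1$ in $N_k$ small steps. By convexity, the whole transfer produces an error of order $1/N_k$. Meanwhile, the shift of an alternating word keeps consecutive vectors far apart.

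**Lemma 3.1.** *Let $E$ be reflexive and not superreflexive, and let $e\in E$. Let $p$ be sublinear with $c\|x\|\le p(x)\le2\|x\|$ for some $c>0$. Let $\rho,\varepsilon\in(0,1)$, and let $\sigma\colon\mathbb N\to\mathbb N$ satisfy $\sigma(m)\le m$ and $\sigma(m)\to\infty$. Then there are $u_n\in E$, $g_n\in E^*$, $\delta_n>0$ and $\gamma_n\ge0$ such that*
$$\|u_n\|\ge\tfrac16,\qquad g_n\le p,\qquad g_n(e)=0,\qquad\sum_n(\sqrt{\delta_n}+\gamma_n)\le\varepsilon,$$
*and the following hold:*

(A) $p(u_m)-g_n(u_m)\le\delta_n+\delta_m+\sum_{j=n}^{m-1}\gamma_j$ *if* $\sigma(m)\le n\le m$;

(B) $g_{m+1}(u_m)\le-\rho\,p(u_m)+\varepsilon$ *for all* $m$;

(C) $\rho\,g_n(u_m)\ge-p(u_m)-\varepsilon$ *for all* $n,m$;

(D) $g_n(u_m)\ge0$ *if* $n\le m$, *and, for each* $n$, $g_n(u_m)=0$ *for all large* $m$.

**Proof.** *Step 1: Parameters.* Put $L=8/(1-\rho)$. Choose $\ell,N\in\mathbb N$ with $16\rho^\ell\le\varepsilon/4$ and $5L/N\le\varepsilon/2$. Put $N_k=2^kN$ and $G_k=\{0,1/N_k,2/N_k,\dots,1\}$.

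A *word* is a vector $\alpha=(\alpha_0,\dots,\alpha_\ell)\in\mathbb R^{\ell+1}$. We write $|\alpha|=\sum_j|\alpha_j|$ and $\alpha'=(\alpha_1,\dots,\alpha_\ell,\alpha_\ell)$. The word $\omega$ with $\omega_j=(-\rho)^j$ satisfies
$$|\omega'|\le|\omega|\le L/8,\qquad|\omega'+\rho\omega|\le2\rho^\ell.\tag{2}$$
Let $\mathcal W_k$ consist of the pairs $((1-t)\omega,t\omega)$ and $((1-t)\omega',t\omega')$ with $t\in G_k$. Let $\mathcal V_k$ be the set of all entries of these words; it contains $0$. Both sets are finite and increase with $k$.

Choose $1=n_1<n_2<\cdots$ such that $\sigma(m)\ge n_i$ for all $m\ge n_{i+1}$. Call the integer intervals $[n_i,n_{i+1})$ *epochs*. If $\sigma(m)\le n\le m$, then $n$ lies in the epoch of $m$ or in the preceding one.

Let $\mathcal T_1$ be the union of the first $N_1$ epochs, $\mathcal T_2$ the union of the next $N_2$ epochs, and so on. Put $t_n=i/N_k$ if $n$ lies in the $i$th epoch of $\mathcal T_k$. With $\mathcal T_0=\emptyset$, set
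$$\Theta_k=\mathcal T_{k-1}\cup\mathcal T_k\cup\mathcal T_{k+1},\qquad q_k=(\ell+1)\,\#\Theta_k.$$
Choose $\xi_k\in(0,\varepsilon/8]$ with $\sum_k\#\mathcal T_k\sqrt{2\xi_k}\le\varepsilon/2$, and put $\delta_n=2\xi_k$ for $n\in\mathcal T_k$.

Finally, divide a second copy of $\mathbb N$ into consecutive intervals $\Delta_1<\Delta_2<\cdots$, called *levels*. With $\xi_0=1$, their lengths are defined recursively by
$$\chi_k=(\ell+2)^{\#\Delta_1+\dots+\#\Delta_{k-1}}\,\#\mathcal W_k,\qquad\bar q_k=\nu(q_k,\chi_k,\xi_k/3),\qquad\#\Delta_k=\nu(\bar q_k,\chi_k,\xi_{k-1}/3).$$

*Step 2: Triangular systems.* We choose systems $(s_i,s_i^*)_{i\in\Delta_k}$ as in Lemma 2.3, by induction on $k$. We require that $s_i^*(e)=0$, and that $s_i^*(s_j)=0$ when $i,j$ lie in different levels. In particular, the $s_i^*$ are linearly independent.

A *prescription* is a real function $\pi$ on a finite set of indices. A vector $x$ *satisfies* $\pi$ if $s_i^*(x)=\pi(i)$ for all $i\in\operatorname{dom}\pi$. Let $\operatorname{val}\pi$ be the minimum of $p$ over these vectors; it is attained by reflexivity. As soon as the functionals involved have been chosen, we fix a minimizer $x(\pi)$.

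We say that $x$ *vanishes on* a set of indices if the corresponding $s_i^*$ annihilate it. Only finitely many prescriptions have domain in $\Delta_1\cup\dots\cup\Delta_k$ and values in $\mathcal V_k$. When choosing level $k+1$, we include their minimizers in the set $X$ of Lemma 2.3. Consequently,
$$x(\pi)\text{ vanishes on all levels after }\Delta_k\text{ if }\operatorname{dom}\pi\subset\Delta_1\cup\dots\cup\Delta_k\text{ and }\pi\text{ has values in }\mathcal V_k.\tag{3}$$

We say that $x$ *has the word* $\alpha$ on a frame $I$ if $s_i^*(x)=\alpha_j$ for all $j$ and all $i\in I_j$. For a frame $I$ contained in one level, put
$$s(I,\alpha)=\sum_{j=0}^\ell(\alpha_j-\alpha_{j+1})s_{\max I_j},\qquad\text{where }\alpha_{\ell+1}=0.$$
This vector has the word $\alpha$ on $I$, vanishes on all other levels, and satisfies
$$p(\pm s(I,\alpha))\le8|\alpha|.\tag{4}$$

*Step 3: Stabilization.* Let $Z\subset\Delta_1\cup\dots\cup\Delta_{k-1}$, and let $I$ and $I^+$ be frames in $\Delta_k$ and $\Delta_{k+1}$. Denote by $[Z;I,\alpha;I^+,\beta]$ the prescription that requires vanishing on $Z$, the word $\alpha$ on $I$, and the word $\beta$ on $I^+$. By (2) and (4), its value lies in $[0,L]$ if $(\alpha,\beta)\in\mathcal W_k$.

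We apply Lemma 2.4 twice. First, in each level $\Delta_{k+1}$, start from the singletons and regard this value as a function of $I^+$. There is one function for each $Z$, $I$ and $(\alpha,\beta)\in\mathcal W_k$, so there are at most $\chi_{k+1}$ functions. We obtain $\bar q_{k+1}$ intermediate blocks over which each has oscillation at most $\xi_k/3$. In $\Delta_1$, take any $\bar q_1$ singletons as intermediate blocks.

Second, for each $k$, fix one frame $I^+$ over the intermediate blocks of $\Delta_{k+1}$. Regard the value as a function of the frame $I$ over the intermediate blocks of $\Delta_k$. There are at most $\chi_k$ such functions. We obtain $q_k$ final blocks over which each has oscillation at most $\xi_k/3$.

Call a frame over the final blocks of one level *good*. Let $M_k$ be the union of the final blocks of $\Delta_k$, and put $Z_k=M_1\cup\dots\cup M_{k-1}$. The triangle inequality gives, for each $(\alpha,\beta)\in\mathcal W_k$,
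$$\operatorname{val}[Z_k;I,\alpha;I^+,\beta]\ \text{ has oscillation at most }\xi_k\text{ over good frames }I,I^+.\tag{5}$$

Label the final blocks of $\Delta_k$ as $B_k(j,n)$, where $0\le j\le\ell$ and $n\in\Theta_k$, in lexicographic order of $(j,n)$. For $n\in\Theta_k$, define the *small frame*
$$I_k(n)=(B_k(0,n),\dots,B_k(\ell,n)).$$
For $m\in\Theta_k$, assign to $B_k(j,n)$ the number $j$ if $n\le m$, and the number $\min\{j+1,\ell\}$ if $n>m$. This number is nondecreasing along the blocks and takes every value $0,\dots,\ell$. Joining the blocks with equal numbers gives the *large frame* $\hat I_k(m)$, whose union is $M_k$. Both frames are good, and
$$\text{the word }\alpha\text{ on }\hat I_k(m)\text{ gives the word }\begin{cases}\alpha\text{ on }I_k(n),&n\le m,\\ \alpha'\text{ on }I_k(n),&n>m.\end{cases}\tag{6}$$

*Step 4: Definition of $u_n$ and $g_n$, and proof of* (D). For $n\in\mathcal T_k$, put
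$$\pi_n=[Z_k;I_k(n),(1-t_n)\omega;I_{k+1}(n),t_n\omega],$$
$$u_n=x\big([Z_k;\hat I_k(n),(1-t_n)\omega;\hat I_{k+1}(n),t_n\omega]\big).$$
Since $\omega_0=1$ and $\|s_i^*\|\le3$, we have $\|u_n\|\ge1/6$.

The function $\operatorname{val}$ is sublinear on the prescriptions with domain $\operatorname{dom}\pi_n$. A linear minorant touching it at $\pi_n$ gives a functional
$$g_n\in\operatorname{span}\{s_i^*:i\in\operatorname{dom}\pi_n\},\qquad g_n\le p,$$
which equals $\operatorname{val}\pi_n$ at every vector satisfying $\pi_n$. Clearly $g_n(e)=0$. Put
$$a_n=g_n(s(I_k(n),\omega)),\qquad b_n=g_n(s(I_{k+1}(n),\omega)),\qquad\psi_n(t)=(1-t)a_n+tb_n.$$
Then $|a_n|,|b_n|\le L$ and $\psi_n(t_n)=\operatorname{val}\pi_n\ge0$.

Let $\pi^\circ$ be the restriction of $\pi_n$ to the first $k$ levels. By (3),
$$(1-t_n)a_n=g_n(x(\pi^\circ))\le\operatorname{val}\pi^\circ\le\operatorname{val}\pi_n=(1-t_n)a_n+t_nb_n.$$
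As $t_n>0$, we get $b_n\ge0$. Hence $\psi_n\ge0$ on $[t_n,1]$. For $m\ge n$, (6) gives
$$g_n(u_m)=\begin{cases}\psi_n(t_m),&m\in\mathcal T_k,\\(1-t_m)b_n,&m\in\mathcal T_{k+1},\\0,&m\in\mathcal T_j,\ j\ge k+2.\end{cases}\tag{7}$$
This proves (D). By (5), we also have
$$g_n(u_n)=\operatorname{val}\pi_n\ge p(u_n)-\xi_k.\tag{8}$$

*Step 5: Proof of* (A). Fix good frames $I,I^+$ in levels $k,k+1$, and put
$$\varphi_k(t)=\operatorname{val}[Z_k;I,(1-t)\omega;I^+,t\omega].$$
This function is convex, and it is $2L$-Lipschitz by (4). For $n\in\mathcal T_k$ and $t\in G_k$, (5) and $g_n\le p$ give
$$p(u_n)\le\varphi_k(t_n)+\xi_k,\qquad\psi_n(t_n)\ge\varphi_k(t_n)-\xi_k,\qquad\psi_n(t)\le\varphi_k(t)+\xi_k.\tag{9}$$

Let $j\in\mathcal T_k$ and $h=1/N_k$. Put $\gamma_j=0$ unless $j$ is the last element of an epoch. In that case put
$$\gamma_j=\begin{cases}\varphi_k(t_j+h)-2\varphi_k(t_j)+\varphi_k(t_j-h),&t_j<1,\\L/N_{k+1},&t_j=1.\end{cases}$$
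The second differences are nonnegative, and their sum over $\mathcal T_k$ telescopes to
$$(\varphi_k(1)-\varphi_k(1-h))-(\varphi_k(h)-\varphi_k(0))\le4L/N_k.$$
Thus $\sum_j\gamma_j\le5L/N\le\varepsilon/2$, and so $\sum_n(\sqrt{\delta_n}+\gamma_n)\le\varepsilon$.

Now let $\sigma(m)\le n\le m$ with $n\in\mathcal T_k$. If $n$ and $m$ lie in the same epoch, (A) follows from (7) and (9).

If they lie in consecutive epochs of $\mathcal T_k$, then $t_m=t_n+h$. As $\psi_n$ is affine,
$$p(u_m)-g_n(u_m)=p(u_m)-2\psi_n(t_n)+\psi_n(t_n-h)\le\gamma_j+4\xi_k,$$
where $j$ is the last element of the epoch of $n$. This gives (A).

In the remaining case, $t_n=1$, $m\in\mathcal T_{k+1}$ and $t_m=1/N_{k+1}$. Put
$$x^\circ=x\big([Z_k;\hat I_k(n),0;\hat I_{k+1}(m),\omega]\big).$$
By (5), $p(x^\circ)\le\operatorname{val}\pi_n+\xi_k=b_n+\xi_k$. The vector $x^\circ$ vanishes on $Z_{k+1}$ and, by (3), on $\Delta_{k+2}$. Therefore $(1-t_m)x^\circ+t_ms(\hat I_{k+2}(m),\omega)$ satisfies the prescription defining $u_m$. Hence
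$$p(u_m)\le(1-t_m)b_n+\xi_k+Lt_m=g_n(u_m)+\xi_k+L/N_{k+1},$$
and (A) holds again.

*Step 6: Proof of* (B). Let $m+1\in\mathcal T_k$. Put $t=t_m$ if $m\in\mathcal T_k$, and $t=0$ otherwise. Then $|t-t_{m+1}|\le1/N$.

In both cases, (3) and (6) show that $u_m$ vanishes on $Z_k$ and has the words $(1-t)\omega'$ and $t\omega'$ on $I_k(m+1)$ and $I_{k+1}(m+1)$. On these frames, $u_m+\rho u_{m+1}$ therefore has the words
$$(1-t)(\omega'+\rho\omega)+\rho(t-t_{m+1})\omega\qquad\text{and}\qquad t(\omega'+\rho\omega)+\rho(t_{m+1}-t)\omega.$$
It also vanishes on $Z_k$. By (2) and (4),
$$g_{m+1}(u_m+\rho u_{m+1})\le16\rho^\ell+2L/N.$$
On the other hand, (7) gives $g_m(u_{m+1})\ge g_m(u_m)-2L/N$. Using $g_m\le p$ and applying (8) twice, we get
$$g_{m+1}(u_{m+1})\ge g_m(u_{m+1})-\varepsilon/8\ge p(u_m)-2L/N-\varepsilon/4.$$
Since $16\rho^\ell+4L/N+\varepsilon/4\le\varepsilon$, (B) follows.

*Step 7: Proof of* (C). Let $m\in\mathcal T_k$, and put
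$$\tilde u=x\big([Z_k;\hat I_k(m),(1-t_m)\omega';\hat I_{k+1}(m),t_m\omega']\big).$$
By (6), $u_m$ has these same two words on $I_k(m+1)$ and $I_{k+1}(m+1)$. Hence $p(\tilde u)\le p(u_m)+\xi_k$ by (5).

The vector $\tilde u+\rho u_m$ vanishes on $Z_k$ and on all levels after $\Delta_{k+1}$. On the two large frames, which cover $M_k\cup M_{k+1}$, it has the words $(1-t_m)(\omega'+\rho\omega)$ and $t_m(\omega'+\rho\omega)$. Every $g_n$ is a linear combination of functionals $s_i^*$ with $i\in\bigcup_jM_j$. So (2) and (4) give $g_n(\tilde u+\rho u_m)\ge-16\rho^\ell$. Consequently,
$$\rho\,g_n(u_m)\ge-p(\tilde u)-16\rho^\ell\ge-p(u_m)-\varepsilon.\qquad\square$$

Next, we apply Lemma 3.1 to a linear perturbation of the norm and make the norming relations exact.

**Theorem 3.2.** *Let $E$ be smooth, reflexive and not superreflexive. Let $\sigma$ be as in Lemma 3.1, and let $\eta\in(0,1)$. Then there are unit vectors $e,v_1,v_2,\dots$ and numbers*
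$$0<\kappa\le\kappa_n\le\eta,\qquad1=R_1<R_2<\dots\le1+\eta\kappa$$
*such that the functionals $f_n=Jv_n$ satisfy:*

(a) $R_mf_n(v_m)\ge R_n$ *if* $\sigma(m)\le n\le m$;

(b) $f_{m+1}(v_m)\le1-(2-\eta)\kappa_m$ *for all* $m$;

(c) $f_n(v_m)\ge1-(2+\eta)\kappa_m$ *for all* $n,m$;

(d) $f_n(v_m)\ge1-(1+\eta)\kappa_m$ *if* $n\le m$;

(e) $f_n(e)\ge1/2$ *for all* $n$, *and* $f_1(v_m)\le1-\kappa/2$ *for all large* $m$.

**Proof.** Take $e$ and $\mu$ from Lemma 2.1 for the tolerance $\eta/4$. Put $e^*=Je$ and $\kappa=1-\mu$. Applying that lemma to $f=\mu e^*$ shows that $\kappa\le\eta/4$. Apply Lemma 3.1 with
$$p(x)=\|x\|-\mu e^*(x),\qquad\rho=(1+\eta/2)^{-1},\qquad\varepsilon=\eta\kappa/100.$$
Put $w_n=u_n/\|u_n\|$, $\tilde f_n=g_n+\mu e^*$ and $\kappa_n=p(w_n)\ge\kappa$. Then $\|\tilde f_n\|\le1$ and $\tilde f_n(e)=\mu$, so $\|\tilde f_n-e^*\|\le\eta/4$. Moreover,
$$\tilde f_n(w_m)=1-\kappa_m+g_n(u_m)/\|u_m\|.\tag{10}$$
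By (A), $\tilde f_n(w_n)\ge1-12\delta_n$. Hence
$$\kappa_n\le(1-\mu)+(1-e^*(w_n))\le\eta/4+\eta/4+12\delta_n\le\eta.$$

Lemma 2.2 gives unit vectors $v_n$ such that $\|v_n-w_n\|$ and $\|f_n-\tilde f_n\|$ are at most $7\sqrt{\delta_n}$. Thus
$$|f_n(v_m)-\tilde f_n(w_m)|\le7(\sqrt{\delta_n}+\sqrt{\delta_m})\le14\varepsilon.\tag{11}$$
Combining (10) and (11) with (B), (C) and (D), we obtain
$$\begin{aligned}f_{m+1}(v_m)&\le1-(1+\rho)\kappa_m+20\varepsilon,\\f_n(v_m)&\ge1-(1+1/\rho)\kappa_m-23\varepsilon,\\f_n(v_m)&\ge1-\kappa_m-14\varepsilon\qquad(n\le m).\end{aligned}$$
These inequalities give (b), (c) and (d). We also have $f_n(e)\ge\mu-7\varepsilon$, and $f_1(v_m)\le1-\kappa+14\varepsilon$ for large $m$. This gives (e).

Finally, put $\varepsilon_j=6\gamma_j+13(\sqrt{\delta_j}+\sqrt{\delta_{j+1}})$ and $R_m=1+2\sum_{j<m}\varepsilon_j$. Then $R_m\le1+52\varepsilon\le1+\eta\kappa\le2$. If $\sigma(m)\le n<m$, then (A), (10) and (11) give $1-f_n(v_m)\le\sum_{j=n}^{m-1}\varepsilon_j$. Therefore
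$$R_mf_n(v_m)\ge R_m-2\sum_{j=n}^{m-1}\varepsilon_j=R_n.$$
For $n=m$, (a) is an equality. □

We now realize $\{R_nv_n\}$ as an orbit of (1).

**Theorem 3.3.** *Let $E$ be a smooth, strictly convex and reflexive Banach space that is not superreflexive. Let $x_0\in E$, and let $0\le\sigma(n)\le n$ with $\sigma(n)\to\infty$. Let $r_n>0$ satisfy $\Lambda=\sup_{n\le m}r_n/r_m<\infty$; for example, let $r_n=1$. Then there is a sequence $\{U_n\}$ of each of the following three kinds:*

(i) *the metric resolvents $J_{r_n}$ of a maximal monotone operator $B$, which has exactly one zero if $\{r_n\}$ is bounded;*

(ii) *the metric resolvents $J_{\lambda_n}$ of $\partial\Psi$, for a Lipschitz convex function $\Psi\colon E\to\mathbb R$ and some positive $\lambda_n\to\infty$;*

(iii) *the metric projections onto a decreasing sequence of bounded closed convex sets;*

*such that $\mathbf G=\bigcap_nF(U_n)$ is nonempty, condition* (I) *holds, and the sequence (1) is bounded and satisfies*
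$$\inf_n\|x_n-U_nx_n\|>0,\qquad\limsup_{n\to\infty}f(x_n)<\inf_{q\in\mathbf G}f(q)$$
*for some $f\in E^*$. In particular, no weak cluster point of $\{x_n\}$ belongs to $\mathbf G$.*

**Proof.** By translation, we may assume that $x_0=0$. Apply Theorem 3.2 with $\eta=1/(44\Lambda)$ and the function $m\mapsto\max\{1,\sigma(m-1)\}$. Put $x_m=R_mv_m$ for $m\ge1$. For $n\ge0$, put
$$d_n=R_{n+1}-f_{n+1}(x_n),\qquad y_n=x_n+d_nv_{n+1}.$$
Then $d_0=1$. For $m\ge1$ we have $\|x_m-v_m\|\le\eta\kappa_m$, so (b) and (c) give
$$\kappa_m\le(2-2\eta)\kappa_m\le d_m\le(2+3\eta)\kappa_m\le3\kappa_m.\tag{12}$$
In particular, $\kappa\le d_n\le1$ and $\|y_n\|\le2$ for all $n$.

We first check the projection identities. We have $J(x_n-y_n)=-d_nf_{n+1}$ and $f_{n+1}(y_n)=R_{n+1}$. Hence the sets in (1) formed from these points are $Q_0=E$ and
$$H_n=Q_{n+1}=\{x\in E:f_{n+1}(x)\ge R_{n+1}\}.\tag{13}$$
The point of least norm in this half-space is $x_{n+1}$. By (a), $x_{n+1}\in Q_j$ for $\sigma(n)\le j\le n+1$. Thus $x_{n+1}\in K_n\subset H_n$, and so $x_{n+1}=P_{K_n}0$.

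Suppose now that $U_n$ are 1-generalized demimetric mappings with a common fixed point and $U_nx_n=y_n$. Then (1) generates $\{x_n\}$, and $\|x_n-U_nx_n\|=d_n\ge\kappa$. Moreover, $\mathbf G\subset H_0=\{f_1\ge1\}$, whereas (e) gives
$$\limsup_nf_1(x_n)\le1-\kappa/2+\eta\kappa<1.\tag{14}$$
It remains to construct such mappings of each kind.

Put $z=4e$. By (e),
$$f_n(z)\ge R_n+\tfrac12,\qquad\forall n\in\mathbb N.\tag{15}$$
Put $\Gamma(n,m)=f_{n+1}(y_m-y_n)=f_{n+1}(y_m)-R_{n+1}$. We claim that
$$\Gamma(n,m)\ge d_m/4\quad(n<m),\qquad\Gamma(n,m)\ge-11\eta d_m\quad(n>m).\tag{16}$$
By (c), $f_i(v_j)\ge1-3\eta$ for all $i,j$. As $y_0=v_1$, this gives $\Gamma(n,0)\ge-4\eta$, which settles $m=0$. For $m\ge1$, (12) gives
$$\begin{aligned}\Gamma(n,m)&\ge f_{n+1}(v_m)-\eta\kappa_m+(2-2\eta)(1-3\eta)\kappa_m-1-\eta\kappa_m\\&\ge f_{n+1}(v_m)-1+(2-10\eta)\kappa_m.\end{aligned}$$
By (c), this is at least $-11\eta\kappa_m\ge-11\eta d_m$. If $n<m$, then by (d) it is at least $(1-11\eta)\kappa_m\ge3\kappa_m/4\ge d_m/4$. This proves (16).

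(i) Put $y_n^*=-(d_n/r_n)f_{n+1}$. For $n<m$, (16) and the choice of $\eta$ give
$$\langle y_n-y_m,y_n^*-y_m^*\rangle=\frac{d_n}{r_n}\Gamma(n,m)+\frac{d_m}{r_m}\Gamma(m,n)\ge d_nd_m\Big(\frac1{4r_n}-\frac{11\eta}{r_m}\Big)\ge0.$$
Let $b=\inf_n\kappa/(12r_n)\ge0$. If $\|w^*\|\le b$, then (15) gives
$$\langle y_n-z,y_n^*-w^*\rangle\ge\frac{\kappa}{2r_n}-6b\ge0.$$
Thus the pairs $(y_n,y_n^*)$, together with the pairs $(z,w^*)$ for $\|w^*\|\le b$, form a monotone set. By Zorn's lemma, it lies in the graph of a maximal monotone operator $B$.

We have $0\in Bz$. Also $J(y_n-x_n)+r_ny_n^*=0$, so $y_n=J_{r_n}x_n$. Condition (I) holds since $r_n\ge r_0/\Lambda$. If $\{r_n\}$ is bounded, then $b>0$. Any zero $q$ of $B$ satisfies $\langle z-q,w^*\rangle\ge0$ whenever $\|w^*\|\le b$, so in this case $q=z$.

(ii) Put $a=\kappa/2$ and
$$\Psi(x)=\max\Big\{0,\ \sup_{j\ge0}a^j\big(\kappa/4+R_{j+1}-f_{j+1}(x)\big)\Big\}.$$
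This function is convex and 1-Lipschitz. By (15), it attains its minimum $0$ at $z$.

At $x=y_n$, the $j$th term is $a^j(\kappa/4-\Gamma(j,n))$. It equals $a^n\kappa/4$ for $j=n$. By (16), it is nonpositive for $j<n$, and it is at most $a^j/2\le a^n\kappa/4$ for $j>n$. Hence the $n$th term attains the maximum, and $-a^nf_{n+1}\in\partial\Psi(y_n)$. Thus $y_n=J_{\lambda_n}x_n$ with $\lambda_n=d_n/a^n\to\infty$. Condition (I) holds since $\inf\lambda_n>0$.

(iii) Let $\Omega_n$ be the closed convex hull of $\{z\}\cup\{y_m:m\ge n\}$. By (15) and (16), $y_n\in\Omega_n\subset H_n$. Hence $y_n=P_{\Omega_n}x_n$. Condition (I) holds because the sets $\Omega_n$ are weakly closed, decrease, and contain $z$. □

**Remark 3.4.** The same orbit results if $K_n$ is replaced by any closed convex set between $K_n$ and $H_n$. So Theorem 3.3 also covers methods that keep $H_n$ and select or aggregate the other stored half-spaces.

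The assumption $\sigma(n)\to\infty$ cannot be dropped. Suppose that $\sigma(n)=0$ and that $E$ has the Kadec–Klee property. As in [13], Tsukada's theorem [24] gives $x_n\to P_{\bigcap_nK_n}x_0$. Then $\|x_n-y_n\|\le\|x_n-x_{n+1}\|\to0$, and condition (I) shows that the limit is $P_{\mathbf G}x_0$.

## 4. Applications

In this section, we derive the converses announced in the introduction. Call an equivalent norm on a Banach space *regular* if the space is smooth, strictly convex and reflexive in that norm. Duality mappings, projections and resolvents refer to the chosen norm.

**Theorem 4.1.** *For a nonzero real Banach space $E$, the following are equivalent:*

(1) *$E$ is superreflexive.*

(2) *In some regular norm, the conclusion of Theorem 1.1 holds for all $B$, $\{r_n\}$ and $x_0$ allowed there.*

(3) *In some regular norm, the conclusion of Theorem 1.2 holds for all spaces $V$, mappings, parameters and initial points allowed there.*

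(4) *In some regular norm, the conclusion of Theorem 1.1 holds for all allowed $\{r_n\}$ and $x_0$ whenever $B$ is the subdifferential of a Lipschitz convex function that attains its minimum.*

(5) *There are a regular norm and a function $\sigma(n)\to\infty$ such that, for every $x_0$ and every maximal monotone $B$ with a zero, the iteration (1) of Section 1 with $U_n=J_1$ has a weak cluster point in $B^{-1}0$.*

(6) *In some regular norm, every bounded sequence with $\langle x_{n+1}-x_n,Jx_n\rangle\ge0$ for all $n$ satisfies $\inf_n\|x_{n+1}-x_n\|=0$.*

**Proof.** Suppose that $E$ is superreflexive, and give it a uniformly convex and uniformly smooth norm. Theorems 1.1 and 1.2 give statements (2)–(5), with $\sigma(n)=n$. A sequence as in statement (6) satisfies
$$\|x_n\|\le\Big\|\frac{x_n+x_{n+1}}2\Big\|\le\|x_{n+1}\|.$$
Its norms therefore converge, and uniform convexity gives $x_{n+1}-x_n\to0$.

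Suppose that $E$ is not superreflexive, and consider any regular norm. Theorem 3.3(i) shows that statements (2) and (5) fail, and Theorem 3.3(ii) shows that statement (4) fails. The orbit constructed for $x_0=0$ satisfies $x_{n+1}\in Q_n$ and
$$\|x_{n+1}-x_n\|\ge f_{n+1}(x_{n+1}-x_n)=d_n\ge\kappa,$$
so statement (6) fails.

For statement (3), take $V=\mathbb R$, let $A$ be a unit functional, and let $T_n$ be the identity. Let $S_n=J_1$ be the resolvent from Theorem 3.3(i) with $\sigma(n)=n$. Put $\theta_n=\tau_n=k_n=h_n=r_n=1$. These data satisfy the requirements of Theorem 1.2. We have $z_n=x_n$, $C_n=E$ and $D_n=H_n$. The iteration therefore generates the orbit of Theorem 3.3, which has no weak cluster point in $\mathbf G=B^{-1}0$. □

Statement (6) may be compared with results of Procházka [18] and of Deville and Madiedo [7]. In every space with the Radon–Nikodým property, there is a mapping $t$ into the dual unit sphere such that each sequence in the unit ball with $\langle x_{n+1}-x_n,t(x_n)\rangle\ge0$ converges. By Theorem 4.1, the normalized duality mapping of a regular norm can be such a mapping only if the space is superreflexive.

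The construction also applies to generalized projections. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ over $C$. A mapping $T\colon E\to E$ is *relatively nonexpansive* if the constant sequence $\{T\}$ satisfies condition (I) and $\phi(q,Tx)\le\phi(q,x)$ for all $x\in E$ and $q\in F(T)$. Consider
$$\begin{cases}C_n=\{w:\phi(w,Tx_n)\le\phi(w,x_n)\},\\W_n=\{w:\langle x_n-w,Jx_0-Jx_n\rangle\ge0\},\\x_{n+1}=\Pi_{C_n\cap W_n}x_0.\end{cases}\tag{17}$$
Matsushita and Takahashi [14] proved that $x_n\to\Pi_{F(T)}x_0$ if $E$ is uniformly convex and uniformly smooth. Continuity of $T$ is not assumed, there or below.

**Theorem 4.2.** *A real Banach space is superreflexive if and only if it has a regular norm in which (17) converges strongly to a fixed point of $T$ for every relatively nonexpansive $T$ and every $x_0$.*

**Proof.** For a superreflexive space, apply [14] after renorming. Otherwise, fix any regular norm. Take $x_n,f_n,R_n,d_n$ and $z$ from the proof of Theorem 3.3, with $x_0=0$, $r_n=1$ and $\sigma(n)=n$. For fixed $n$, the function
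$$h(t)=\|Jx_n+tf_{n+1}\|^2-\|x_n\|^2-2tR_{n+1}$$
is convex and differentiable. It satisfies $h(0)=0$, $h'(0)=-2d_n<0$ and $h(t)\to\infty$ as $t\to\infty$. So it has a zero $t_n>0$, and $h'(t_n)\ge0$.

Put $\hat y_n=J^{-1}(Jx_n+t_nf_{n+1})$. The inequality $h'(t_n)\ge0$ says that $f_{n+1}(\hat y_n)\ge R_{n+1}$, so $\|\hat y_n-x_n\|\ge d_n\ge\kappa$. The equality $h(t_n)=0$ gives
$$\phi(w,\hat y_n)-\phi(w,x_n)=2t_n(R_{n+1}-f_{n+1}(w)),\qquad\forall w\in E.\tag{18}$$

The points $z,x_0,x_1,\dots$ have distinct norms. Define $Tx_n=\hat y_n$, and $Tx=z$ for all other $x$. Then $F(T)=\{z\}$, and (15) and (18) give $\phi(z,Tx)\le\phi(z,x)$ for all $x$. If $w_i-Tw_i\to0$, then eventually $w_i\notin\{x_n:n\ge0\}$, and so $w_i\to z$. Hence $T$ is relatively nonexpansive.

By (13) and (18), $C_n=H_n$. Since $x_0=0$, we also have $W_n=Q_n$ and $\Pi_Cx_0=P_Cx_0$ for every nonempty closed convex $C$. Therefore (17) generates $\{x_n\}$. By (14) and (15), $z$ is not a weak cluster point of this sequence. □

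**Remark 4.3.** These characterizations are isomorphic. They do not assert that a norm in which the method converges is itself uniformly convex. Our construction also does not decide the behaviour, in nonsuperreflexive spaces, of the hybrid method for cyclic projections onto finitely many sets, or for subdifferentials with bounded resolvent parameters.
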